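\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\hfill$\blacksquare$\par\smallskip}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GammaIn}{\Gamma^{\text{In}}}
\newcommand{\xc}{\operatorname{xc}}

\title{Ingleton inequalities: facets, and descriptions smaller than the minimal set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ingleton-LP bound for linear network codes is computed over the
cone of polymatroids on $n$ elements that satisfy all Ingleton
inequalities. Guill\'e, Chan and Grant found its unique minimal set of
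defining inequalities, which has about $6^n/4$ members. We prove that,
over every field, each member defines a facet of the cone of linear
rank functions. Hence none can be replaced by other linear rank
inequalities. Auxiliary variables, in contrast, give an exponential
saving: the same cone is the projection of a cone defined by
$(3+\sqrt2)^{n+o(n)}$ inequalities, where $3+\sqrt2<4.42$. We also
show that every exact description of this kind needs at least
$3^{n-o(n)}$ inequalities.
\end{abstract}

\section{Introduction}

A linear network code assigns a subspace to every source and every
link of a network, and its rates are dimensions of these subspaces.
Outer bounds on the achievable rates are obtained by optimizing over a
cone that contains the rank functions of all subspace arrangements.

The linear programming (LP) bound uses the cone of polymatroids, which
on $n$ variables is cut out by $n+\binom n2 2^{n-2}$ elemental
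inequalities~\cite{Yeung}. Rank functions also obey Ingleton's
inequality~\cite{Ingleton}. Imposing all of its instances gives a
smaller cone $\GammaIn_n$, and with it the Ingleton-LP bound of Chan
and Grant~\cite{ChanGrant}.

The price is a much larger program. Guill\'e, Chan and
Grant~\cite{GCG} reduced the roughly $16^n$ instances to a set $\Delta$
of $(1/4+o(1))6^n$ inequalities, and proved that no member of $\Delta$
follows from the others. This leaves two ways in which the program
might still be shortened.

The first is to use other inequalities that hold for rank functions.
Complete irredundant lists of these are known for $n=4$~\cite{HRSV}
and, by computer, for $n=5$~\cite{DFZ}; both lists contain $\Delta$.
Kinser~\cite{Kinser} found a new facet of the cone of rank functions
for each $n\ge5$, and Sun~\cite{Sun} has shown that no finite list is
complete when $n\ge20$. It is thus conceivable that, for large $n$, a
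few stronger inequalities make much of $\Delta$ unnecessary.

The second is to introduce auxiliary variables. This can reduce the
number of constraints without changing the value of the
program~\cite{Yannakakis}, and irredundancy does not rule it out. We
know of no earlier description of $\GammaIn_n$ with fewer than
$|\Delta|$ inequalities.

This paper shows that the first approach fails and the second
succeeds. Theorem~\ref{thm:facets} in Section~\ref{sec:three} states
that, for all $n\ge4$ and over every field, each member of $\Delta$
defines a facet of the cone of rank functions. This strengthens the
minimality theorem of~\cite{GCG} from Ingleton inequalities to all
linear rank inequalities. It is derived from a lifting result,
Theorem~\ref{thm:lifting}, which applies to every non-Shannon facet of
that cone. Theorem~\ref{thm:xc} states that the least number of
inequalities that describe $\GammaIn_n$ exactly, with auxiliary
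variables allowed, lies between $3^{n-o(n)}$ and
$(3+\sqrt2)^{n+o(n)}$. The Ingleton-LP bound can therefore be computed
with exponentially fewer cone constraints than the minimal set
contains, although exponentially more are needed than for the cone of
polymatroids.

\section{Rank Functions}\label{sec:two}

Let $\N$ be a set of $n$ elements, and let $\set F(\N)$ be the space of
functions $h:2^{\N}\to\mathbb R$ with $h(\emptyset)=0$. As
in~\cite{GCG}, we write unions by concatenation, identify $i$ with
$\{i\}$, and put
\begin{align*}
h(\alpha|\beta)&=h(\alpha\beta)-h(\beta),\\
I_h(\alpha;\beta|\delta)&=h(\alpha|\delta)-h(\alpha|\beta\delta).
\end{align*}
The function $h$ is a \emph{polymatroid} if all these quantities are
nonnegative. A linear inequality is \emph{non-Shannon} if some
polymatroid violates it.

Fix a nonempty collection of fields, for example one field or all
fields. A \emph{rank function} is a function
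$h(\alpha)=\dim\sum_{i\in\alpha}V_i$, where the $V_i$ are subspaces of
a finite-dimensional space over one of these fields. Let $\Lambda(\N)$,
or $\Lambda_n$, be the closed convex cone generated by the rank
functions. A \emph{linear rank inequality} is a homogeneous linear
inequality valid on $\Lambda_n$.

For nonempty $T\subseteq\N$ define
\begin{align*}
u_T(\alpha)&=\min\{|\alpha\cap T|,\,1\},\\
v_T(\alpha)&=\min\{|\alpha\cap T|,\,|T|-1\}.
\end{align*}
Both are rank functions over every field. For $u_T$, assign the same
line to all elements of $T$. For $v_T$, assign to them the lines
through $|T|-1$ basis vectors and through their sum. By M\"obius
inversion the $u_T$ form a basis of $\set F(\N)$, so $\Lambda_n$ is
full-dimensional.

\begin{definition}[Facet]
Let $f$ be a nonzero linear form that is nonnegative on $\Lambda(\N)$,
and let $Z(f)=\{h\in\Lambda(\N):f(h)=0\}$. Then $f$ \emph{defines a
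facet} if $Z(f)$ spans a hyperplane. Equivalently, every linear form
that vanishes on $Z(f)$ is a multiple of $f$.
\end{definition}

The \emph{projection of $f$ away from $i$} is obtained by replacing
each $h(\alpha)$ in $f$ by $h(\alpha\setminus i)$. This amounts to
setting $V_i=0$. The projection is zero exactly when
\begin{equation}\label{eq:shape}
f(h)=\sum_{\alpha\subseteq\N\setminus i}c_\alpha\,h(i|\alpha)
\end{equation}
for some constants $c_\alpha$. These constants are unique, because
$c_\alpha$ is the coefficient of $h(\alpha i)$.

The \emph{Ingleton term} $J(h;\alpha_1,\alpha_2,\alpha_3,\alpha_4)$ is
\begin{align*}
&h(\alpha_1\alpha_2)+h(\alpha_1\alpha_3)+h(\alpha_1\alpha_4)
+h(\alpha_2\alpha_3)+h(\alpha_2\alpha_4)\\
&-h(\alpha_1)-h(\alpha_2)-h(\alpha_3\alpha_4)
-h(\alpha_1\alpha_2\alpha_3)-h(\alpha_1\alpha_2\alpha_4).
\end{align*}
It is unchanged by the swaps $\alpha_1\leftrightarrow\alpha_2$ and
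$\alpha_3\leftrightarrow\alpha_4$. The cone $\GammaIn_n$ consists of
the $h$ for which every Ingleton term is nonnegative. Its members are
polymatroids, and $\Lambda_n\subseteq\GammaIn_n$ by~\cite{Ingleton}.

Write $J(h;\delta_1,\delta_2,\delta_3,\delta_4|\beta)$ for
$J(h;\delta_1\beta,\delta_2\beta,\delta_3\beta,\delta_4\beta)$. For
$n\ge4$, the set $\Delta=\Delta_0\cup\Delta_1\cup\Delta_2$ consists of
\begin{align*}
\Delta_0:&\quad J(h;\delta_1,\delta_2,\delta_3,\delta_4|\beta)\ge0,\\
\Delta_1:&\quad I_h(i;j|\delta)\ge0,\\
\Delta_2:&\quad h(i|\N\setminus i)\ge0.
\end{align*}
In $\Delta_0$ the five sets are disjoint and the $\delta_i$ are
nonempty. In $\Delta_1$ we require $i\ne j$ and
$\delta\subseteq\N\setminus ij$. We use the following result, but not
the minimality theorem of~\cite{GCG}.

\begin{proposition}[{\cite[Theorem 2]{GCG}}]\label{prop:GCG}
A function belongs to $\GammaIn_n$ if and only if it satisfies all
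inequalities in $\Delta$.
\end{proposition}

Given disjoint sets $\delta_1,\dots,\delta_4,\beta$, the
\emph{pattern} of $T$ is the set of indices $i$ for which $T$ meets
$\delta_i$.

\begin{property}\label{prop:pattern}
The form $J(\,\cdot\,;\delta_1,\delta_2,\delta_3,\delta_4|\beta)$ takes
only the values $0$ and $1$ at the functions $u_T$ and $v_T$.
\begin{enumerate}
\item It is $1$ at $u_T$ exactly when $T\cap\beta=\emptyset$ and the
pattern of $T$ is $12$, $34$, $134$ or $234$.
\item It is $1$ at $v_T$ exactly when
$T\subseteq\delta_1\delta_2\delta_3\delta_4\beta$ and the pattern of
$T$ is $12$, $34$, $123$ or $124$.
\end{enumerate}
\end{property}
\begin{pf}
The positive terms have index sets $12,13,14,23,24$, and the negative
terms have index sets $1,2,34,123,124$. If $T$ meets $\beta$, then all
ten terms equal $1$ at $u_T$. Otherwise the value at $u_T$ is the
number of positive index sets meeting the pattern minus the number of
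negative ones meeting it. This gives the first list.

Each index occurs equally often with both signs, so the form vanishes
at $\alpha\mapsto|\alpha\cap T|$. The function $v_T$ is obtained from
this one by subtracting $1$ on the supersets of $T$. Its value is
therefore $0$ unless $T\subseteq\delta_1\delta_2\delta_3\delta_4\beta$.
In that case it is the number of negative index sets containing the
pattern minus the number of positive ones containing it. This gives the
second list.
\end{pf}

\section{Ingleton inequalities:\\Facets and smaller descriptions}
\label{sec:three}

We begin with three ways of adding an element to a facet. An analogue
of the first was studied for the holographic entropy cone by Avis and
Hern\'andez-Cuenca~\cite{AHC}. Uniform matroids were used as test
functions for facets by Kinser~\cite{Kinser}.

\begin{lemma}\label{lem:step}
Let $f$ define a facet of $\Lambda(\N)$, and let $x\notin\N$. Let
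$\tilde f$ be the form on $\set F(\N x)$ given by one of the following
rules.
\begin{enumerate}
\item Leave $f$ unchanged. Here assume that $f(u_i)=0$ for all
$i\in\N$.
\item Replace every $h(\alpha)$ by $h(\alpha|x)$.
\item Fix $i\in\N$, and replace $h(\alpha)$ by $h(\alpha x)$ whenever
$i\in\alpha$. Here assume that the projection of $f$ away from $i$ is
nonzero.
\end{enumerate}
Then $\tilde f$ defines a facet of $\Lambda(\N x)$, and its projection
away from $x$ is $f$.
\end{lemma}
\begin{pf}
The claim about the projection is immediate, and shows that
$\tilde f\neq0$. The three rules correspond to discarding $V_x$, to
passing to the quotient by $V_x$, and to replacing $V_i$ by $V_i+V_x$.
Hence $\tilde f\ge0$ on $\Lambda(\N x)$.

Let $g$ be a form that vanishes on $Z(\tilde f)$. Extension by $V_x=0$
maps $Z(f)$ into $Z(\tilde f)$, so the projection of $g$ away from $x$
is a multiple of $f$. After subtracting the same multiple of
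$\tilde f$ from $g$, we may assume that
\[
g(h)=\sum_{\alpha\subseteq\N}c_\alpha\,h(x|\alpha).
\]
We must show that all $c_\alpha$ are zero.

\emph{Rule 1.} The function $u_x$ lies in $Z(\tilde f)$, which gives
$\sum_\alpha c_\alpha=0$. For nonempty $T\subseteq\N$, the restriction
of $v_{Tx}$ to $\N$ is $\sum_{i\in T}u_i$, so $v_{Tx}\in Z(\tilde f)$.
The value $v_{Tx}(x|\alpha)$ is $0$ if $T\subseteq\alpha$ and $1$
otherwise. Thus $\sum_{\alpha\supseteq T}c_\alpha=0$ for every
$T\subseteq\N$, and all $c_\alpha$ vanish.

\emph{Rule 2.} For every $T\subseteq\N$ we have
$u_{Tx}(\,\cdot\,|x)=0$, so $u_{Tx}\in Z(\tilde f)$. Evaluating $g$
there gives $\sum_{\alpha\subseteq\N\setminus T}c_\alpha=0$. Again all
$c_\alpha$ vanish.

\emph{Rule 3.} Extend an arrangement on $\N$ in two ways. First, take
$V_x=V_i$. Second, move the subspace $V_i$ to $x$ and put the zero
space at $i$. These operations induce linear maps $h\mapsto h'$ and
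$h\mapsto h''$ from $\Lambda(\N)$ to $\Lambda(\N x)$, with
$\tilde f(h')=\tilde f(h'')=f(h)$. Hence the forms
\begin{align*}
g(h')&=\sum_{\alpha\not\ni i}c_\alpha\,h(i|\alpha),\\
g(h'')&=\sum_{\alpha\subseteq\N}c_\alpha\,h(i|\alpha\setminus i)
\end{align*}
vanish on $Z(f)$ and are multiples of $f$. Their projections away from
$i$ are zero, while that of $f$ is not. So both forms are zero. The
first gives $c_\alpha=0$ for $i\notin\alpha$, and the second then gives
$c_\alpha=0$ for $i\in\alpha$.
\end{pf}

The two assumptions in Lemma~\ref{lem:step} hold for every non-Shannon
facet. The proof uses the balancing idea of Chan~\cite{Chan} and the
secret sharing construction of Ito, Saito and Nishizeki~\cite{ISN}.

\begin{lemma}\label{lem:hyp}
Suppose that $f$ defines a facet of $\Lambda(\N)$ and that $f\ge0$ is
non-Shannon. Then, for every $i\in\N$, we have $f(u_i)=0$ and the
projection of $f$ away from $i$ is nonzero.
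\end{lemma}
\begin{pf}
Replacing $V_i$ by $V_i\cap\sum_{j\ne i}V_j$ changes a rank function
$h$ into $h-h(i|\N\setminus i)u_i$. This linear map therefore sends
$\Lambda(\N)$ into itself, and on that cone
\[
f(h)\ge h(i|\N\setminus i)\,f(u_i).
\]
If $f(u_i)>0$, then $h(i|\N\setminus i)$ vanishes on $Z(f)$. So $f$ is
a positive multiple of this form, which is a contradiction.

Now suppose that $f$ has the shape (\ref{eq:shape}). Let $\set D$ be a
nonempty family of subsets of $\N\setminus i$ that is closed under
taking subsets. Take a space with basis $(e_\gamma)_{\gamma\in\set D}$.
For $j\ne i$, let $V_j$ be spanned by the $e_\gamma$ with
$j\notin\gamma$, and let $V_i$ be spanned by $\sum_\gamma e_\gamma$.
For $\alpha\subseteq\N\setminus i$, the space $\sum_{j\in\alpha}V_j$ is
spanned by the $e_\gamma$ with $\alpha\not\subseteq\gamma$. It contains
$V_i$ exactly when $\alpha\notin\set D$. Evaluating $f$ at this
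arrangement gives $\sum_{\alpha\in\set D}c_\alpha\ge0$.

For any polymatroid $h$, the function $\alpha\mapsto h(i|\alpha)$ is
nonnegative and nonincreasing. It is thus a nonnegative combination of
indicators of such families $\set D$. Hence $f(h)\ge0$ for all
polymatroids, again a contradiction.
\end{pf}

\begin{theorem}\label{thm:lifting}
Let $f(h)=\sum_{S\subseteq\{1,\dots,k\}}c_S\,h(S)\ge0$ be a non-Shannon
inequality that defines a facet of $\Lambda_k$. Let
$\delta_1,\dots,\delta_k,\beta$ be disjoint subsets of $\N$, with every
$\delta_i$ nonempty. Then
\[
\sum_{S}c_S\,h\Bigl(\,\bigcup_{i\in S}\delta_i\Bigm|\beta\Bigr)\ge0
\]
defines a facet of $\Lambda_n$.
\end{theorem}
\begin{pf}
Start with one element from each $\delta_i$. Add the other elements of
the $\delta_i$ one at a time by rule~3 of Lemma~\ref{lem:step}, then
the elements of $\beta$ by rule~2, and then the rest of $\N$ by rule~1.
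Each new inequality is non-Shannon, because it projects to the previous
one. So Lemma~\ref{lem:hyp} supplies the assumptions at every step.
\end{pf}

With the collection of all fields, Theorem~\ref{thm:lifting} applies to
Kinser's inequalities~\cite{Kinser} and to the $24$ five-variable
inequalities of Dougherty, Freiling and Zeger~\cite{DFZ}, since those
papers show that they are non-Shannon facets. For Ingleton's inequality
it gives the following.

\begin{theorem}\label{thm:facets}
For every $n\ge4$ and every nonempty collection of fields, each
inequality in $\Delta$ defines a facet of $\Lambda_n$.
\end{theorem}
\begin{pf}
The form $h(i|\N\setminus i)$ vanishes at every $u_T$ except $u_i$.
This settles $\Delta_2$.

On the ground set $\{i,j\}$, the form $I_h(i;j|\emptyset)$ vanishes at
$u_i$ and $u_j$, so it defines a facet. Add the elements of $\delta$ by
rule~2 and the remaining elements by rule~1. The latter is allowed
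because $I_h(i;j|\delta)$ vanishes at $u_l$ for every element $l$. This
settles $\Delta_1$.

For $\Delta_0$, it suffices by Theorem~\ref{thm:lifting} to show that
$J(h;1,2,3,4)\ge0$ is a non-Shannon facet of $\Lambda_4$. This is
known~\cite{HRSV}, and we check it over every field. The V\'amos
polymatroid has value $2$ on singletons, $3$ on pairs other than $34$,
and $4$ on all other nonempty sets. It gives $J=-1$.

By Property~\ref{prop:pattern}, $J$ vanishes at the eleven $u_T$ with
$T\notin\{12,34,134,234\}$, and at
\begin{align*}
v_{134}&=u_{13}+u_{14}+u_{34}-u_{134},\\
v_{234}&=u_{23}+u_{24}+u_{34}-u_{234},\\
v_{1234}&=\textstyle\sum_{|T|\ge2}(-1)^{|T|}u_T.
\end{align*}
Modulo the eleven, these are $u_{34}-u_{134}$, $u_{34}-u_{234}$ and
$u_{12}+u_{34}-u_{134}-u_{234}$, which are independent. So $Z(J)$ spans
a space of dimension $14$.
\end{pf}

\begin{corollary}\label{cor:minimal}
Let $n\ge4$. A finite system of linear rank inequalities on $\N$ that
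implies all Ingleton inequalities contains a positive multiple of every
member of $\Delta$.
\end{corollary}
\begin{pf}
Let $f\ge0$ belong to $\Delta$. By Farkas' lemma, $f$ is a positive
combination of nonzero forms from the system. Each of them vanishes on
$Z(f)$, so it is a multiple of $f$. The multiple is positive because
both forms are nonnegative on the full-dimensional cone $\Lambda_n$.
\end{pf}

The case in which the system consists of Ingleton inequalities is the
minimality theorem of~\cite{GCG}. By Corollary~\ref{cor:minimal}, a
shorter description must use variables other than the $h(\alpha)$.

\begin{definition}[Extension complexity]
A \emph{lifted description} of $\GammaIn_n$ is a system of homogeneous
linear inequalities $\ell_j(h,y)\ge0$, $j=1,\dots,r$, that has a real
solution $y$ exactly when $h\in\GammaIn_n$. The least possible $r$ is
the \emph{extension complexity} $\xc(\GammaIn_n)$.
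\end{definition}

Our descriptions rest on a splitting of the Ingleton term. Fix disjoint
nonempty sets $\delta_1,\delta_3$, and let
$M=\N\setminus\delta_1\delta_3$. Define four functions on the subsets
of $M$, each linear in $h$, by
\begin{align*}
\phi_1(S)&=h(\delta_3|\delta_1S),&
\phi_2(X)&=I_h(\delta_1;\delta_3|X),\\
\phi_3(Y)&=h(\delta_1Y)-h(\delta_3Y),&
\phi_4(T)&=-h(\delta_1|T).
\end{align*}

\begin{property}\label{prop:split}
For every $h$ and all $X,Y\subseteq M$ and $S\subseteq X\cap Y$,
\begin{multline}\label{eq:split}
J(h;\delta_1S,X,\delta_3S,Y)\\
=\phi_1(S)+\phi_2(X)+\phi_3(Y)+\phi_4(XY).
\end{multline}
If $h\in\GammaIn_n$, then
\begin{equation}\label{eq:relaxed}
\phi_1(S)+\phi_2(X)+\phi_3(Y)+\phi_4(T)\ge0
\end{equation}
whenever $S\subseteq X\cap Y$ and $XY\subseteq T\subseteq M$.
\end{property}
\begin{pf}
The two sides of (\ref{eq:split}) expand to the same ten terms. For a
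polymatroid we have $\phi_4(T)\ge\phi_4(XY)$, which gives
(\ref{eq:relaxed}).
\end{pf}

The choice $S=\beta$, $X=\delta_2\beta$, $Y=\delta_4\beta$ in
(\ref{eq:split}) gives the members of $\Delta_0$. The advantage of the
larger family (\ref{eq:relaxed}) is that, once $S$ and $T$ are fixed,
it can be minimized over $X$ and over $Y$ separately. The next theorem
exploits this.

\begin{theorem}\label{thm:xc}
As $n\to\infty$,
\[
3^n\,2^{-O(n^{2/3}\log n)}\le\xc(\GammaIn_n)
\le(3+\sqrt2)^n\,2^{O(\sqrt n\log n)}.
\]
\end{theorem}

The two bounds are proved in the next section.

\section{Proof of Theorem \ref{thm:xc}}\label{sec:proof}

\subsection{The upper bound}

We write a dynamic program for (\ref{eq:relaxed}) as a linear system, a
standard way of obtaining lifted descriptions~\cite{MRC}. Its states
are drawn from a sparse covering family, built as a product over small
blocks. Similar products underlie the separating collections of Fomin
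\emph{et al.}~\cite{FLPS}. The states are updated block by block, in
the manner of Yates' algorithm~\cite{Yates}.

A \emph{state} on a set $K$ is a pair $(F,E)$ with
$F\subseteq E\subseteq K$. There are $3^{|K|}$ states. A family of
states \emph{serves} $(X,Y)$ if it contains
\begin{equation}\label{eq:serve}
(X,X),\quad(Y,Y),\quad(X\cap Y,E),\quad(F,XY)
\end{equation}
for some $E,F$ with $X\subseteq E\subseteq XY$ and
$X\cap Y\subseteq F\subseteq Y$.

\begin{lemma}\label{lem:cover}
Let $k\ge1$ and $0\le j\le|K|\le k$. There is a family $\set G_j(K)$ of
at most $6k\,3^{|K|}2^{-j}$ states on $K$ that serves every pair
$(X,Y)$ of subsets of $K$ with $|Y\setminus X|=j$.
\end{lemma}
\begin{pf}
Put $\theta=3^{|K|}2^{-j}\ge1$. The number of sets $Y$ with $|Y|\ge j$
is at most $\sum_Y2^{|Y|-j}=\theta$. The same bound holds for the sets
$X$ with $|K\setminus X|\ge j$. Include the at most $2\theta$ states
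$(Y,Y)$ and $(X,X)$ formed from these sets.

The last two entries of (\ref{eq:serve}) impose at most $2\cdot4^k$
requirements, and each requirement is met by $2^j$ states. Add
$\lceil3k\theta\rceil\le4k\theta$ independent uniformly random states.
The probability that some requirement is missed is at most
$2\cdot4^ke^{-3k}<1$, so a suitable choice exists.
\end{pf}

\begin{lemma}\label{lem:system}
Let $M$ be a nonempty set of size $m\le n$, and let $\rho\ge0$. There
is a system of at most $2^{O(\sqrt n\log n)}3^m2^{-\rho}$ homogeneous
linear inequalities, in auxiliary variables and the values of four
functions $\phi_1,\dots,\phi_4$ on $2^M$, with these properties.
\begin{enumerate}
\item If (\ref{eq:relaxed}) holds whenever $S\subseteq X\cap Y$ and
$XY\subseteq T$, then the system has a solution.
\item If the system has a solution, then (\ref{eq:relaxed}) holds
whenever $S=X\cap Y$, $T=XY$ and $|Y\setminus X|\ge\rho$.
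\end{enumerate}
The implied constant is absolute.
\end{lemma}
\begin{pf}
Let $k=\lceil\sqrt n\rceil$, and split $M$ into $t\le k$ blocks
$K_1,\dots,K_t$ of size at most $k$. A state on $M$ is the same as a
tuple of states on the blocks. Put
\[
\set G=\bigcup_{j_1+\dots+j_t\ge\rho}
\set G_{j_1}(K_1)\times\dots\times\set G_{j_t}(K_t).
\]
There are at most $(k+1)^k$ tuples $(j_1,\dots,j_t)$, so
Lemma~\ref{lem:cover} gives
\[
|\set G|\le\bigl(6k(k+1)\bigr)^k\,3^m2^{-\rho}.
\]
Call two states \emph{adjacent} if they agree outside one block. Each
state is adjacent to at most $k3^k$ states.

For every $(F,E)\in\set G$, introduce variables $P(F,E)$, $Q(F,E)$ and
$R(F,E)$, subject to
\begin{gather}
P(F,E)\le\phi_2(F),\qquad Q(F,E)\le\phi_3(F),\label{eq:c1}\\
R(F,E)\le\phi_1(F)+P(F,E),\label{eq:c2}\\
R(F,E)+Q(F,E)+\phi_4(E)\ge0.\label{eq:c3}
\end{gather}
For adjacent $(F,E),(F',E')\in\set G$ with $E\subseteq E'$, also
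require
\begin{align}
P(F',E')&\le P(F,E)&&\text{if }F'\subseteq F,\label{eq:c4}\\
Q(F',E')&\le Q(F,E)&&\text{if }F'\subseteq F,\label{eq:c5}\\
R(F',E')&\le R(F,E)&&\text{if }F\subseteq F'.\label{eq:c6}
\end{align}
The system has at most $(4+3k3^k)|\set G|$ inequalities, which is
within the stated bound.

For the first property, take
\begin{align*}
P(F,E)&=\min_{F\subseteq X\subseteq E}\phi_2(X),\\
Q(F,E)&=\min_{F\subseteq Y\subseteq E}\phi_3(Y),\\
R(F,E)&=\min_{S\subseteq F,\ S\subseteq X\subseteq E}
\bigl(\phi_1(S)+\phi_2(X)\bigr).
\end{align*}
All constraints except (\ref{eq:c3}) follow by comparing the ranges of
the minima. The minimizers for $R$ and $Q$ satisfy $S\subseteq X\cap Y$
and $XY\subseteq E$. So (\ref{eq:c3}) is an instance of
(\ref{eq:relaxed}).

For the second property, take any solution and let
$|Y\setminus X|\ge\rho$. Put $j_i=|(Y\setminus X)\cap K_i|$. The
product $\set H=\prod_i\set G_{j_i}(K_i)$ is contained in $\set G$. It
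serves $(X,Y)$, since it does so on each block.

One member of $\set H$ can be turned into another by changing the
blocks one at a time, without leaving $\set H$. Any inclusion between
the first components, or the second components, of the two members then
holds at each step. Hence (\ref{eq:c4})--(\ref{eq:c6}) extend to
nonadjacent members of $\set H$. With $S=X\cap Y$, $T=XY$, and $E,F$ as
in (\ref{eq:serve}), we obtain
\begin{align*}
R(F,T)&\le R(S,E)\le\phi_1(S)+P(S,E)\\
&\le\phi_1(S)+P(X,X)\le\phi_1(S)+\phi_2(X),\\
Q(F,T)&\le Q(Y,Y)\le\phi_3(Y).
\end{align*}
Substituting these bounds into (\ref{eq:c3}) at the state $(F,T)$ gives
(\ref{eq:relaxed}).
\end{pf}

We now assemble the description. Include $\Delta_1$ and $\Delta_2$. For
each pair of disjoint nonempty sets $\delta_1,\delta_3$ with
$M=\N\setminus\delta_1\delta_3$ nonempty, put
$\rho=(|\delta_1|+|\delta_3|)/2$. Include the system of
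Lemma~\ref{lem:system} for the functions in Property~\ref{prop:split},
and a second copy with $\phi_2$ and $\phi_3$ exchanged. Each copy has
its own auxiliary variables.

If $h\in\GammaIn_n$, then all these systems are solvable by
Property~\ref{prop:split}. Conversely, suppose that they are solvable
and that $h$ satisfies $\Delta_1$ and $\Delta_2$. Consider a member of
$\Delta_0$. By the symmetries of $J$ we may assume that
$|\delta_1|\le|\delta_2|$ and $|\delta_3|\le|\delta_4|$. Then
$\max\{|\delta_2|,|\delta_4|\}\ge\rho$. For $X=\delta_2\beta$ and
$Y=\delta_4\beta$ we have $X\setminus Y=\delta_2$ and
$Y\setminus X=\delta_4$. So one of the two copies implies the
inequality, by (\ref{eq:split}). Proposition~\ref{prop:GCG} gives
$h\in\GammaIn_n$.

Finally, the total size is at most $|\Delta_1|+|\Delta_2|$ plus
$2^{O(\sqrt n\log n)}$ times
\[
\sum_{\delta_1\cap\delta_3=\emptyset}
3^{\,n-|\delta_1|-|\delta_3|}\,2^{-(|\delta_1|+|\delta_3|)/2}
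=\Bigl(3+\frac{2}{\sqrt2}\Bigr)^n.
\]
This proves the upper bound.

\subsection{The lower bound}

We apply the rectangle covering argument of
Yannakakis~\cite{Yannakakis} to points of $\GammaIn_n$ whose Ingleton
terms record the carries of modular addition. These points are small
perturbations of one rank function.

Write $\N=abcd\cup M$, where $|M|=m=n-4$, and put
$L=\N\setminus cd$. Let $\Pi\subseteq\Delta_0$ consist of the
inequalities $J(h;\delta_1,\delta_2,c,d\,|\beta)\ge0$ with
$a\in\delta_1$ and $b\in\delta_2$. Define
\[
h_0=\sum_{i\in\N}u_i+\sum_{|T\cap cd|=1}u_T+u_{abcd}+v_{acd}+v_{bcd}.
\]
An inequality is \emph{tight} at $h$ if it holds there with equality.

\begin{lemma}\label{lem:face}
Every member of $\Pi$ is tight at $h_0$. Any other member of $\Delta$
that is tight at $h_0$ involves only values $h(\alpha)$ with
$\alpha\cap cd\ne\emptyset$.
\end{lemma}
\begin{pf}
The first claim follows from Property~\ref{prop:pattern}. For the
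second, note that a member of $\Delta$ that is tight at $h_0$ is tight
at each summand of $h_0$.

No member of $\Delta_2$ is tight, because of the summands $u_i$.

Consider $I_h(i;j|\delta)$. If exactly one of $i,j$ lies in $cd$, it is
positive at $u_{ij}$. If $ij=cd$, it is positive at $v_{acd}$ when
$a\in\delta$, at $v_{bcd}$ when $b\in\delta$, and at $u_{abcd}$
otherwise. If $i,j\in L$, it is positive at $u_{ijc}$ unless
$c\in\delta$. In that last case all four of its sets contain $c$.

Now let $J(h;\delta_1,\delta_2,\delta_3,\delta_4|\beta)\ge0$ be a tight
member of $\Delta_0$. If $\beta$ meets $cd$, so do all ten of its sets.
Assume therefore that $\beta\subseteq L$. We use
Property~\ref{prop:pattern} to show that the inequality belongs to
$\Pi$.

If $\delta_3\delta_4\subseteq L$, choose $i\in\delta_3$ and
$j\in\delta_4$. The set $ijc$ avoids $\beta$ and has pattern $34$,
$134$ or $234$, contrary to tightness at $u_{ijc}$. If
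$\delta_3\delta_4$ meets both $L$ and $cd$, then there are $i\in L$ and
$j\in cd$ with one in $\delta_3$ and the other in $\delta_4$. This
contradicts tightness at $u_{ij}$. Hence, up to symmetry, $\delta_3=c$
and $\delta_4=d$.

If $a\in\beta$, then $acd$ has pattern $34$ and the term is positive at
$v_{acd}$. So $a\notin\beta$, and likewise $b\notin\beta$. Tightness at
$u_{abcd}$ now forces $abcd$ to have pattern $1234$. Up to symmetry,
$a\in\delta_1$ and $b\in\delta_2$.
\end{pf}

Let $q$ be a prime. For $s\in\Z_q$, let $[s]\in\{0,\dots,q-1\}$ be its
representative. For $\sigma\in\Z_q^M$, put
$\sigma(\alpha)=\sum_{i\in\alpha\cap M}\sigma_i$ and
\[
z_\sigma(\alpha)=\begin{cases}
-[\sigma(\alpha)]-q|\alpha|&\text{if }\alpha\subseteq L,\\
0&\text{otherwise.}\end{cases}
\]
For a member of $\Pi$, only three terms contribute at $z_\sigma$, and
\begin{multline}\label{eq:carry}
J(z_\sigma;\delta_1,\delta_2,c,d\,|\beta)\\
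=[\sigma(\delta_1\beta)]+[\sigma(\delta_2\beta)]
-[\sigma(\delta_1\delta_2\beta)]+q|\beta|.
\end{multline}
This is positive if $\beta\ne\emptyset$. If $\beta=\emptyset$, it
equals $q$ when $[\sigma(\delta_1)]+[\sigma(\delta_2)]\ge q$, and $0$
otherwise. By Lemma~\ref{lem:face}, all other members of $\Delta$ that
are tight at $h_0$ are tight at $z_\sigma$. Proposition~\ref{prop:GCG}
therefore shows that
\[
h_\sigma=h_0+\epsilon z_\sigma\in\GammaIn_n
\]
for all $\sigma$, provided that $\epsilon>0$ is small enough.

For a word $w\in\{0,1,2\}^M$, let $J_w$ be the form in $\Pi$ with
$\delta_1=a\cup w^{-1}(1)$, $\delta_2=b\cup w^{-1}(2)$ and
$\beta=\emptyset$. Put $e_0=(0,0)$, $e_1=(1,0)$ and $e_2=(0,1)$ in
$\Z_q^2$, and let $\langle\sigma,w\rangle=\sum_{i\in M}\sigma_ie_{w_i}$.
Since $J_w(h_0)=0$, equation (\ref{eq:carry}) gives
\begin{equation}\label{eq:support}
J_w(h_\sigma)>0\iff\langle\sigma,w\rangle\in\Sigma,
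\end{equation}
where $\Sigma=\{(s,t)\in\Z_q^2:[s]+[t]\ge q\}$.

Call a subset of $\Z_q^2$ \emph{thin} if it contains no full line in
any of the directions $e_1$, $e_2$, $e_1-e_2$. Subsets and translates
of thin sets are thin. Every such line meets a coordinate axis, and
$\Sigma$ avoids both axes. So $\Sigma$ is thin.

For a set $\set T\subseteq\{0,1,2\}^m$, let $\pi_k(\set T)$ be the
probability, for uniform $\sigma\in\Z_q^m$, that
$\langle\sigma,\set T\rangle=\{\langle\sigma,w\rangle:w\in\set T\}$ is
thin and has at most $k$ elements.

\begin{lemma}\label{lem:thin}
For all integers $m,k\ge0$ and all $\set T\subseteq\{0,1,2\}^m$,
\[
|\set T|\,\pi_k(\set T)\le A(m,k):=(1+2/q)^m(4m+1)^k.
\]
\end{lemma}
\begin{pf}
The left side is $0$ when $k=0$, and at most $1$ when $m=0$. Let
$m,k\ge1$ and use induction on $m$. Split $\set T$ into three classes
by the last letter, and delete that letter. Let $\set T'$ and
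$\set T''$ be the largest and second largest classes, with last letters
$l'$ and $l''$. Then $|\set T|\le|\set T'|+2|\set T''|$.

Let $W'$ and $W''$ be the images of $\set T'$ and $\set T''$ under
$(\sigma_1,\dots,\sigma_{m-1})$. The set $\langle\sigma,\set T\rangle$
contains $W'+\sigma_me_{l'}$ and $W''+\sigma_me_{l''}$. In particular,
$\pi_k(\set T)\le\pi_k(\set T')$.

Suppose that $\langle\sigma,\set T\rangle$ is thin and has at most $k$
elements. Then $W'$ and $W''$ are thin. Either one of them has at most
$k-1$ elements, or both have exactly $k$ elements and
\[
W'=W''+\sigma_m(e_{l''}-e_{l'}).
\]
For fixed $W'$ and fixed nonempty thin $W''$, this equation holds for
at most one value of $\sigma_m$. Indeed, two values would make $W''$
invariant under a nonzero multiple of $e_{l''}-e_{l'}$. As $q$ is
prime, $W''$ would then contain a full line in that direction. Hence
\[
\pi_k(\set T)\le\pi_{k-1}(\set T')+\pi_{k-1}(\set T'')
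+\pi_k(\set T'')/q.
\]
Multiply the first bound on $\pi_k(\set T)$ by $|\set T'|$ and the
second by $2|\set T''|$, and add. Using $|\set T''|\le|\set T'|$ and
the induction hypothesis, we get
\begin{align*}
|\set T|\,\pi_k(\set T)&\le(1+2/q)A(m-1,k)+4A(m-1,k-1)\\
&\le(1+2/q)^m(4m-3)^{k-1}(4m+1),
\end{align*}
which is at most $A(m,k)$.
\end{pf}

Now let $\ell_1,\dots,\ell_r$ be any lifted description of
$\GammaIn_n$. Each $J_w$ is nonnegative on its solutions, so Farkas'
lemma gives $J_w=\sum_j\lambda_{wj}\ell_j$ with $\lambda_{wj}\ge0$. For
each $\sigma$, choose a solution $(h_\sigma,y_\sigma)$. Put
\[
\set T_j=\{w:\lambda_{wj}>0\},\quad
\set S_j=\{\sigma:\ell_j(h_\sigma,y_\sigma)>0\}.
\]
Then $J_w(h_\sigma)>0$ exactly when $(w,\sigma)$ lies in one of the $r$
rectangles $\set T_j\times\set S_j$.

If $\sigma\in\set S_j$, then
$\langle\sigma,\set T_j\rangle\subseteq\Sigma$ by (\ref{eq:support}).
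This set is therefore thin and has at most $q^2$ elements.
Lemma~\ref{lem:thin} gives
\[
|\set T_j|\,|\set S_j|\le q^mA(m,q^2).
\]
On the other hand, more than $3^m-2^{m+1}$ words contain both letters
$1$ and $2$. For each of them, $\langle\sigma,w\rangle$ is uniform on
$\Z_q^2$, and it lies in $\Sigma$ with probability $(q-1)/(2q)\ge1/4$.
Counting the pairs that the rectangles cover yields
\[
r\ge\frac{3^m-2^{m+1}}{4\,(1+2/q)^m\,(4m+1)^{q^2}}.
\]
For large $m$, Bertrand's postulate provides a prime $q$ between
$m^{1/3}$ and $2m^{1/3}$. The denominator is then
$2^{O(m^{2/3}\log m)}$. Since $m=n-4$, this proves the lower bound and
completes the proof of Theorem~\ref{thm:xc}.

\section{Conclusion}

Every inequality in the minimal Ingleton set defines a facet of the
cone of linear rank functions. Thus about $6^n/4$ inequalities are
unavoidable in any system of linear rank inequalities, in the original
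variables, that implies them all. With auxiliary variables,
$(3+\sqrt2)^{n+o(n)}$ inequalities describe the Ingleton cone exactly,
and $3^{n-o(n)}$ are necessary.

These two exponents do not match, and the true growth rate remains
open. The saving is asymptotic: the subexponential factor in our
construction is large, and we make no claim about small networks. The
lower bound concerns $\GammaIn_n$ itself. It leaves open whether some
cone between $\Lambda_n$ and $\GammaIn_n$ has a smaller lifted
description.

\end{document}
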